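\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bN}[1]{\hat{\beta}_{#1}^{(N)}}
\newcommand{\bC}[1]{\hat{\beta}_{#1}^{(CN)}}

\title{A short proof of the bias formula for Poisson regression\\ with measurement errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wada and Kurosawa found the asymptotic bias and mean squared error (MSE) of the na\"ive
Poisson regression estimator for general distributions of the covariate and its measurement
error, and obtained from them a consistent corrected estimator. We give a short, complete proof
of both of their theorems. The na\"ive slope is the point at which an increasing function
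crosses a weighted sample mean, so two expectations and the law of large numbers yield its
existence, uniqueness and almost sure limit together. We also show that the asymptotic bias and
MSE must be understood as moments of the limit, since the finite-sample moments can be infinite
at every sample size $n\ge3$.
\end{abstract}

\section{Introduction}\label{S1}
A covariate in a regression for counts is often recorded with noise. Fitting a Poisson model as
though the recorded values were exact gives the na\"ive estimator, which in general converges to
the wrong value. If this value is known as a function of the true parameter, the function can be
inverted to remove the bias.

Kukush et al.\ \cite{KSW} studied the na\"ive estimator for a normal covariate with a normal
error. Wada and Kurosawa \cite{WK} expressed its asymptotic bias and MSE for general
distributions through cumulant generating functions (their Theorem 1) and deduced a consistent
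correction (their Theorem 2). They pass to a limiting system of two estimating equations, evaluate
four expectations with the help of a conditional independence property, and apply the implicit
function theorem once for each result. Their passage to the limit applies the law of large numbers
at the random estimator itself. To justify it along these lines one needs a further consistency
theorem, based on uniform convergence as in White \cite{White} or on convergence of concave
functions as in Newey and McFadden \cite[Theorem 2.7]{NM}. Existence also needs an argument,
because the sample equations may have no solution; see Santos Silva and Tenreyro \cite{SST},
Correia et al.\ \cite{CGZ}, and Lerasle and Roche \cite{LR}.

In this note, we eliminate the intercept \emph{before} taking any limit. What remains is one
monotone equation for the slope, and it is already the sample version of the bias formula. We
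compute only $\E[Y]$ and $\E[YW]$, where $Y$ is the count and $W$ the recorded covariate, and trap
the root between two fixed points. No consistency theorem, uniform convergence, conditional
density or implicit function theorem is needed. The formulas and the corrected estimator are due to
\cite{WK}, and our two devices are classical. Eliminating the intercept is the
multinomial--Poisson reduction (see Baker \cite{Baker}, and \cite{notes} for the related existence
criterion). Trapping the root of a monotone estimating equation is the argument of Huber
\cite{Huber} and van der Vaart \cite[Lemma 5.10]{vdV}. Both are carried out in full below.

Section \ref{S2} fixes the model and the assumptions. Section \ref{S3} proves the bias formula,
and Section \ref{S4} deduces the consistency of the corrected estimator. Section \ref{S5}, which
these proofs do not use, shows that the asymptotic bias and MSE cannot be read as limits of
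finite-sample moments, although they are displayed that way in \cite{WK}.

\section{Preliminary}\label{S2}
This section introduces the notation, the assumptions and the estimator.

\subsection{The model and its cumulant generating functions}
We observe $(Y_i,W_i)$, $i=1,\dots,n$, which are i.i.d.\ copies of $(Y,W)$, where
\[
Y\mid X\sim Po(\exp(\beta_0+\beta_1X)),\qquad W=X+U,\qquad U\text{ is independent of }(X,Y).
\]
For a random variable $Z$, let $M_Z(t)=\E[e^{tZ}]$ and $K_Z=\log M_Z$, and let $I_Z$ be the
interior of the interval on which they are finite. Differentiation under the expectation shows
that $K_Z$ is smooth on $I_Z$, and that $K_Z'(t)$ and $K_Z''(t)$ are the mean and variance of $Z$
under the weight $e^{tZ}/M_Z(t)$. Hence $K_Z''\equiv0$ if $Z$ is constant. Otherwise $K_Z''>0$, so
$K_Z'$ is strictly increasing and has a smooth inverse, defined on an open interval.

We assume throughout that $\E|U|<\infty$, that $\beta_1\in I_X$, and that some
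$b_1\in I_W=I_X\cap I_U$ satisfies
\begin{equation}\label{A}
G(\beta_1,b_1):=K_W'(b_1)-\E[U]-K_X'(\beta_1)=0.
\end{equation}
This is the hypothesis of \cite{WK} that the generating functions exist and $G$ has a zero. There
too they are differentiated at $\beta_1$ and $b_1$ and used in neighborhoods of these points.

\subsection{The na\"ive estimator}
The na\"ive estimator $(\bN0,\bN1)$ is the solution $(s,t)$ of
\begin{equation}\label{score}
\sum_{i=1}^n e^{s+tW_i}=\sum_{i=1}^nY_i,\qquad
\sum_{i=1}^n W_ie^{s+tW_i}=\sum_{i=1}^nY_iW_i .
\end{equation}
If there is no unique solution, we give it an arbitrary value, say zero.

The \emph{asymptotic bias} and \emph{asymptotic MSE} of $\bN{j}$ are the mean and second moment
of the limit distribution of $\bN{j}-\beta_j$. This is a standard meaning of these terms
\cite[Section 2.5.2]{Shao}, and Section \ref{S5} explains why it is needed here.

\section{Properties of the na\"ive estimator}\label{S3}
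This section proves the main theorem and applies it to the two examples of \cite{WK}.

\subsection{Existence and asymptotic bias}
Suppose that $K_W''(b_1)\neq0$, so that $K_W'$ is strictly increasing. Put
\[
K_n(t)=\log\Bigl(\frac1n\sum_{i=1}^ne^{tW_i}\Bigr),\qquad
\bar Y=\frac1n\sum_{i=1}^nY_i,\qquad
R_n=\frac{\sum_iY_iW_i}{\sum_iY_i}.
\]
Thus $K_n$ is the cumulant generating function of the empirical distribution of the $W_i$. When
$\bar Y>0$, dividing the second equation in \eqref{score} by the first gives the equivalent system
\begin{equation}\label{profile}
K_n'(t)=R_n,\qquad s=\log\bar Y-K_n(t).
\end{equation}
Since $\E[Y\mid X]=e^{\beta_0+\beta_1X}$ and $U$ is independent of $Y$, the variables $Y$, $YX$
and $YU$ are integrable, and \eqref{A} gives
\[
\E[Y]=e^{\beta_0}M_X(\beta_1),\qquad
\frac{\E[YW]}{\E[Y]}=\frac{\E[Xe^{\beta_1X}]}{M_X(\beta_1)}+\E[U]=K_W'(b_1).
\]
By the strong law of large numbers, almost surely $\bar Y\to\E[Y]>0$ and $R_n\to K_W'(b_1)$, while
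$K_n\to K_W$ and $K_n'\to K_W'$ at the countably many points of $I_W\cap(b_1+\mathbb{Q})$. Fix
such an outcome.

For every small rational $\varepsilon>0$ we have
$K_W'(b_1-\varepsilon)<K_W'(b_1)<K_W'(b_1+\varepsilon)$, and hence, for all large $n$,
\begin{equation}\label{trap}
K_n'(b_1-\varepsilon)<R_n<K_n'(b_1+\varepsilon).
\end{equation}
The continuous function $K_n'$ is then nonconstant, and so strictly increasing. Therefore
\eqref{profile} has exactly one solution, and $|\bN1-b_1|<\varepsilon$. This proves
$\bN1\to b_1$. Next, $K_n$ is convex and has slope $R_n$ at $\bN1$, so
\[
K_n'(b_1)\,(\bN1-b_1)\le K_n(\bN1)-K_n(b_1)\le R_n\,(\bN1-b_1).
\]
Both bounds tend to zero, and \eqref{profile} gives
\begin{equation}\label{b0}
\bN0\to b_0:=\beta_0+K_X(\beta_1)-K_W(b_1).
\end{equation}
The limits $b_j-\beta_j$ of the errors are constants, so their second moments are the squares of
their means. Finally, $G(x,t)=0$ is solved uniquely by
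\begin{equation}\label{g}
t=g(x):=(K_W')^{-1}\bigl(\E[U]+K_X'(x)\bigr),
\end{equation}
which is smooth near $\beta_1$ and satisfies $g(\beta_1)=b_1$. We have proved Theorem 1 of
\cite{WK}, with almost sure convergence in place of convergence in probability.

\begin{theorem}\label{bias}
Under the assumptions of Section \ref{S2}, let $K_W''(b_1)\ne0$. Then \eqref{g} defines the unique
solution of $G(x,g(x))=0$ near $\beta_1$, and $g$ is of class $C^\infty$. Almost surely,
\eqref{score} has a unique solution for all large $n$, and
\[
\bN0-\beta_0\to\log\frac{M_X(\beta_1)}{M_W(g(\beta_1))},\qquad
\bN1-\beta_1\to g(\beta_1)-\beta_1 .
\]
These limits are the asymptotic biases of $\bN0$ and $\bN1$, and their squares are the asymptotic
MSEs.
\end{theorem}

\begin{remark}
The convergence also holds if $\beta_1$ or $b_1$ is an endpoint of the interval on which $M_X$ or
$M_W$ is finite, provided that $W$ is nonconstant and \eqref{A} holds with finite one-sided
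derivatives. Only \eqref{trap} needs comment. If $M_W(b_1+\varepsilon)=\infty$, then
$K_n'(b_1+\varepsilon)\ge\{K_n(b_1+\varepsilon)-K_n(b_1)\}/\varepsilon\to\infty$ almost surely, and
the other side is symmetric.
\end{remark}

\subsection{Examples}\label{ex}
Let $X\sim\Gamma(k_1,\lambda)$, with rate $\lambda>\beta_1$, so that $K_X'(t)=k_1/(\lambda-t)$.

If $U\sim N(0,\sigma^2)$ with $\sigma^2>0$, then $K_W'(t)=k_1/(\lambda-t)+\sigma^2t$ maps
$(-\infty,\lambda)$ onto $\mathbb{R}$. Hence Theorem \ref{bias} applies, and $g(\beta_1)$ is the
root below $\lambda$ of the quadratic equation
$(\lambda-t)\{k_1/(\lambda-\beta_1)-\sigma^2t\}=k_1$.

If $U\sim\Gamma(k_2,\lambda)$, then $K_W'(t)=(k_1+k_2)/(\lambda-t)$ maps $(-\infty,\lambda)$ onto
$(0,\infty)$, which contains $\E[U]+K_X'(\beta_1)$. The theorem again applies, and we recover the
formula of \cite{WK},
\[
g(\beta_1)=\lambda-\frac{k_1+k_2}{k_2/\lambda+k_1/(\lambda-\beta_1)}
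=\frac{k_1\lambda\beta_1}{k_1\lambda+k_2(\lambda-\beta_1)} .
\]

\section{Corrected na\"ive estimator}\label{S4}
This section obtains Theorem 2 of \cite{WK} by solving \eqref{A} and \eqref{b0} for the true
parameter. Suppose that $K_X''(\beta_1)\neq0$. Then $X$ is nonconstant, and so is the independent
sum $W=X+U$. Thus Theorem \ref{bias} applies. The equation $G(x,t)=0$ is solved uniquely by
\begin{equation}\label{h}
x=h(t):=(K_X')^{-1}\bigl(K_W'(t)-\E[U]\bigr),
\end{equation}
which is smooth near $b_1$. The map $(s,t)\mapsto\bigl(s+K_W(t)-K_X(h(t)),\,h(t)\bigr)$ is
therefore continuous near $(b_0,b_1)$, and it sends this point to $(\beta_0,\beta_1)$. Applying it
to $(\bN0,\bN1)\to(b_0,b_1)$ proves the following.

\begin{theorem}\label{CN}
Under the assumptions of Section \ref{S2}, let $K_X''(\beta_1)\ne0$, and let $h$ be the smooth
function \eqref{h}. Almost surely, the corrected na\"ive estimator
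\[
\bC0=\bN0+\log\frac{M_W(\bN1)}{M_X(\bC1)},\qquad \bC1=h(\bN1)
\]
is defined for all large $n$ and converges to $(\beta_0,\beta_1)$.
\end{theorem}

\begin{example}
In both models of Section \ref{ex}, $h(t)=\lambda-k_1/(K_W'(t)-\E[U])$. For the Gamma error this
equals $(k_1+k_2)\lambda t/(k_1\lambda+k_2t)$, as found in \cite{WK}.
\end{example}

\section{Finite-sample moments}\label{S5}
This section justifies our definition of the asymptotic bias and MSE. In the derivation preceding
Theorem 1 of \cite{WK}, they are written as
\begin{equation}\label{literal}
\lim_{n\to\infty}\E[\bN{j}-\beta_j]=b_j-\beta_j,\qquad
\lim_{n\to\infty}\E[(\bN{j}-\beta_j)^2]=(b_j-\beta_j)^2 .
\end{equation}
By Theorem \ref{bias} and bounded convergence, both identities hold if $\bN{j}$ is clipped to any
fixed compact interval containing $b_j$. We now show that without clipping they fail in the models
of Section \ref{ex}.

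Fix $n\ge3$ and $0<\delta<1/5$. Write $u=W_2-W_1$ and $v=W_3-W_2$, and let $B_\delta$ be the event
\[
Y_2=1,\quad Y_i=0\ (i\neq2),\quad 0<u<\delta,\quad 2\delta<v<3\delta,\quad W_i>W_2\ (i\ge4).
\]
On $B_\delta$, the number $R_n=W_2$ lies in $(\min_iW_i,\max_iW_i)$, which is the range of $K_n'$.
So \eqref{profile} has a unique solution, and its slope $t$ satisfies
$\sum_i(W_i-W_2)e^{t(W_i-W_2)}=0$. Only the first term is negative, whence $ue^{-tu}\ge ve^{tv}$
and
\begin{equation}\label{large}
-\bN1\ge\frac{\log(v/u)}{u+v}\ge\frac{\log2}{4\delta}\qquad\text{on }B_\delta .
\end{equation}

Let $c$ denote positive constants that do not depend on $\delta$. The joint density of $(Y,W)$ is
\[
p_y(w)=\int\Prob(Y=y\mid X=x)f_X(x)f_U(w-x)\,dx .
\]
In either model, restricting the integral to $1\le x\le2$ shows that $p_0,p_1\ge c$ on $[3,6]$.
Taking $W_2\in(4,5)$ and $W_i\in(5,6)$ for $i\ge4$ gives $\Prob(B_\delta)\ge c\delta^2$.

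For the Gamma error with $k_1+k_2\le1/3$ we can say more. Here $0<X<W$ and
$W\sim\Gamma(k_1+k_2,\lambda)$, so $p_0(w),p_1(w)\ge cw^{-2/3}$ on $(0,1)$. Take
$W_2\in(\delta,2\delta)$ instead. Then $(W_1,W_2,W_3)$ ranges over a subset of $(0,5\delta)^3$ of
volume $\delta^3$, and so $\Prob(B_\delta)\ge c\delta$.

By \eqref{large}, for large $z$ the probability $\Prob(-\bN1\ge z)$ is at least $cz^{-2}$ in the
first case and at least $cz^{-1}$ in the second. Integrating these tails gives the following.

\begin{proposition}
In both models of Section \ref{ex}, $\E[(\bN1-\beta_1)^2]=\infty$ for every $n\ge3$. For the Gamma
error with $k_1+k_2\le1/3$, also $\E|\bN1|=\infty$ for every $n\ge3$. This holds whatever value
the estimator is given when \eqref{score} has no unique solution. Hence neither identity in
\eqref{literal} follows from the hypotheses of Theorem \ref{bias}.
\end{proposition}

The event $B_\delta$ requires $n-1$ zero counts, so its probability is exponentially small in $n$.
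There is thus no conflict with the small empirical MSEs that \cite{WK} reports for $n=500$.

\end{document}
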